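# Learning to Impersonate over Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that Alice and Bob share an $n$-bit secret, which Bob uses again and again to identify himself. Naor and Rothblum showed that an unbounded eavesdropper, Eve, learns to impersonate Bob after $O(n)$ observations. What happens when the messages are quantum? Eve can no longer listen without disturbing them, and whenever she leaves the parties alone they can generate new key. Can a short secret now protect them forever?

We show that it cannot, and we find how long it can last. For every protocol with $r$ messages per session and every fixed $\gamma\in(0,1]$, Eve can impersonate Bob after interfering with $O(n^{O(1/\gamma)}r^{2+\gamma})$ sessions. The parties may keep arbitrary quantum memory, and the bound depends neither on its size nor on the length of the messages. Thus no way of growing or recycling a classical key can prevent its exhaustion. If the parties keep only their secret between sessions, then $\tilde O(nr^2)$ sessions suffice. Conversely, we construct such a protocol that withstands $\tilde\Omega(nr^2)$ sessions against an unbounded man in the middle.

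## 1 Introduction

Ali Baba learns to impersonate the captain of the forty thieves by hiding in a tree and listening. Naor and Rothblum [20] proved that this method defeats every classical identification protocol. However Bob's behavior changes over time, either Eve can already imitate his next message, or hearing it will teach her something about the initial secret. The second case cannot occur too often.

Quantum communication removes both halves of this argument. Eve cannot keep a copy of a message and also deliver it. Nor is the supply of secrets bounded, since the parties can run quantum key distribution (QKD). Known protocols nevertheless have a weakness: a disrupted session uses up authentication key, so Eve can exhaust the key by causing failures. Damgård, Fehr, Salvail and Schaffner [6] singled out this drawback of QKD, and overcame it by limiting Eve's quantum memory. Is it inherent when Eve is unlimited? Qian and Zhandry [23] recently proved an impossibility result for quantum parties who exchange *classical* messages. Their result does not cover quantum messages.

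In this work we answer the question for all protocols that start from a classical secret. Eve can always learn to impersonate Bob after polynomially many sessions. The polynomial, however, involves a parameter that plays no role in [20]: the lifetime of a key can grow quadratically with the amount of interaction, and essentially no faster.

### 1.1 The Model

**Definition 1.1.** *Identification Protocol*

A secret $K$ is drawn from an arbitrary distribution on at most $2^n$ values. Given $K=k$, the memories of Alice and Bob start in a product state $\alpha_k\otimes\beta_k$. The parties then run a sequence of *sessions*. A session has an even number $r$ of quantum messages, and Alice sends the odd-numbered ones. A party produces a message by applying a quantum channel to its memory and to the last message it received. A missing message is treated as a fixed blank state. At the end of a session Alice accepts or rejects.

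Memories and messages have arbitrary finite dimensions. These dimensions, and the channels, may change from session to session. The protocol is *memoryless* if every session starts afresh from $\alpha_k\otimes\beta_k$ and uses the same channels.

**Definition 1.2.** *Learning Process*

Eve is computationally unbounded and knows the protocol, but not $K$. She *attacks* the first few sessions, one after another. In an attacked session she receives all messages, and decides what is delivered and when. She then stops, and *impersonates* Bob by running the next session with Alice in his absence.

Consider the joint state of $K$, Eve's classical records from the attacked sessions, and Alice's final memory and verdict. Eve's *error* is the trace distance between this state and the one that would result if the last session were instead run, undisturbed, with Bob.

**Definition 1.3.** *Lifetime*

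A protocol is *robust* if, after any attack, Alice accepts Bob in an undisturbed session with probability at least $2/3$. Its *lifetime* is the least $T$ such that some Eve who attacks at most $T$ sessions is then accepted with probability at least $1/3$.

### 1.2 Our Results

Our main result is a learning algorithm for all protocols.

* **Theorem 4.1.** For every fixed $\gamma\in(0,1]$, Eve achieves error $\varepsilon$ after attacking $O\big(n^{O(1/\gamma)}(r/\varepsilon)^{2+\gamma}\big)$ sessions.

In particular, every robust protocol has lifetime polynomial in $n$ and $r$. This includes protocols that run QKD, store entanglement and recycle keys.

* **Theorem 3.1.** For memoryless protocols, $O\big(H(K)\,r^2\varepsilon^{-2}\log^2(nr/\varepsilon)\big)$ sessions suffice in expectation.
* **Theorem 5.1.** For $r\ge6$ and $n\ge C\log(nr)$, where $C$ is an absolute constant, there is an efficient robust memoryless protocol with lifetime $\Omega(nr^2/\log(nr))$.

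The best lifetime of a robust memoryless protocol is therefore $\tilde\Theta(nr^2)$, and memory cannot improve the exponent of $r$. The protocol also achieves negligible error. For large $\lambda$ and any $T\le2^\lambda$, a secret of $O(\lambda^2)$ bits withstands $T$ sessions of $O(\sqrt T)$ messages each, except with probability $2^{1-\lambda}$.

The learning algorithms never forward a message, so the parties never obtain new key. Instead, Eve connects each party to a simulation of the other, and stops each simulation at a random message. Either her simulated Bob is already convincing, or the stopped simulations are correlated with $K$ (Lemma 3.1).

The difficulty is that this correlation is quantum. Eve needs classical information to improve her simulations, and a register can be strongly correlated with $K$ while every measurement of it reveals almost nothing [7]. We show that when many registers are each correlated with $K$, either their total information about $K$ is large, or a joint measurement reveals some of it (Lemma 4.1). This holds even if the registers are entangled with one another. Eve applies the lemma at several time scales at once.

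### 1.3 A Discussion of the Model

Some form of robustness is necessary, since Alice could otherwise defeat Eve by rejecting everyone after the first failure. The learning theorems themselves do not assume it. They say that Eve is eventually accepted about as often as Bob, so either Eve gets in or Bob is locked out.

Our learning algorithms respect the honest timing of messages and ignore Alice's verdicts. The lower bound allows Eve to see the verdicts and to schedule the messages of a session as she likes. It assumes that undisturbed channels are noiseless.

We leave three questions open: whether initially *entangled* secrets can last longer, whether memory can improve the linear dependence on $n$, and under what assumptions Eve can be made efficient.

### 1.4 Related Work

**Impersonation.** Naor and Rothblum [20] introduced the learning problem and tied its efficient version to one-way functions. Hirahara and Nanashima [12] strengthened their results. The closest earlier theorem is that of Qian and Zhandry [23], whose Eve needs $O(nr/\varepsilon^2)$ sessions. They allow entangled secrets, but require classical messages. Theorem 5.1 shows that their bound is false for quantum messages.

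**Reusing keys.** The schemes of Fehr and Salvail [9] and Portmann [22] recycle the whole key after an acceptance, and lose key after a rejection. Lo [18] and Buhrman, Christandl and Schaffner [5] rule out ideally secure equality tests. Identification with a long random key does not require such a test, so these results do not bound its lifetime.

**Techniques for learning.** Lemma 3.1 adapts the quantum cut-and-paste argument of Jain, Radhakrishnan and Sen [13] (see also [21]). We use the recovery theorem of Fawzi and Renner [8] in the explicit form of Junge *et al.* [15]. Jeronimo, Huang and Liu [14] used the resulting measurement for dimension-free shadow tomography of independent copies (see also [11]). Lemma 4.1 is a counterpart for dependent registers. Related statements with dimension-dependent bounds appear in [3] and in [17], which also iterates recovery maps.

**Techniques for the protocol.** The protocol draws on interaction-free measurement [16], which was used to attack quantum money in [19], and on superposed decoy queries [10]. The fact that interaction can lower quantum information cost is studied in [4]. Our first phase is an information-theoretic analogue of the link initialization of [1]. As in [9], its analysis combines monogamy of entanglement [25] with leftover hashing [24].

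## 2 Definitions and Notations

Entropy $H$ and mutual information $I$ are measured in nats. For a classical variable $K$ and a register $F$, we write $\rho_F^k$ for the state of $F$ given $K=k$.

The *Bures distance* is $d(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$. We use the following standard facts (see [26]).

* It is a metric. It does not increase under channels, and is invariant under transposition.
* It is at least the trace distance, and $d^2$ is at most the relative entropy.
* If two states contain a classical register with the same distribution, then $d^2$ is the average of its conditional values.
* Any two purifications in a common space can be brought to Euclidean distance $d$ by a unitary on the purifying system (Uhlmann).
* For any two states, some measurement preserves their distance (Fuchs and Caves).

**Definition 2.1.** For classical $K$ and $Y$, the *correlation* of $K$ and $F$ given $Y$ is
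$$\kappa(K;F|Y)=\Big(\mathbb E_{k,y}\,d(\rho_F^{k,y},\rho_F^y)^2\Big)^{1/2}.$$
In particular, $\kappa(K;F)=d(\rho_{KF},\rho_K\otimes\rho_F)$.

**Lemma 2.1.** *Let $K,Y,W$ be classical, where $K$ takes at most $N$ values, and let $0<\tau\le1$. Then:*

1. $\kappa(K;F|Y)^2\le I(K;F|Y)$.
2. $\kappa(K;F|Y)\le\kappa(K;F|YW)+\kappa(K;W|Y)$.
3. $I(K;F|Y)\le\kappa(K;F|Y)^2\ln(N/\tau)+\tau$.

*Proof.* The first item holds because $d^2$ is at most the relative entropy.

For the second, start from $\rho_{KYWF}$. Replacing $\rho_F^{k,y,w}$ by $\rho_F^{y,w}$ moves the state by $\kappa(K;F|YW)$. Next, replacing $\Pr[w|k,y]$ by $\Pr[w|y]$ moves it by $\kappa(K;W|Y)$. After $W$ is traced out, the first and last states are at distance $\kappa(K;F|Y)$.

For the third, fix $y$ and a purification $\phi$ of $\rho_F^y$. Choose purifications $\phi_k$ of $\rho_F^{k,y}$ with $1-|\langle\phi|\phi_k\rangle|^2\le d(\rho_F^{k,y},\rho_F^y)^2$, and let $\omega$ be their mixture given $y$. Then $I(K;F|Y=y)\le H(\omega)$. Let $\Pi$ project onto the orthogonal complement of $\phi$ within the span of all these vectors. Its rank is at most $N$. Put $\xi=|\phi\rangle\langle\phi|+(\tau/N)\Pi$. By Klein's inequality,
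$$H(\omega)\le-\operatorname{tr}(\omega\ln\xi)+\operatorname{tr}\xi-1\le\operatorname{tr}(\Pi\omega)\ln(N/\tau)+\tau .$$
Now average over $y$. □

For a state $\rho_Q$, define the following completely positive map on its support:
$$\Gamma(X)=\int_{\mathbb R}\frac{\pi/2}{\cosh(\pi t)+1}\;\rho_Q^{-(1+it)/2}X\rho_Q^{-(1-it)/2}\,dt .$$
The weight is a probability density. Hence $\Gamma(\rho_Q)=\mathrm{Id}$ and $\operatorname{tr}(\Gamma(X)\rho_Q)=\operatorname{tr}X$.

**Lemma 2.2.** *(Junge et al. [15]) Let $\rho_{ZQF}$ be a state in which $Z$ is classical with distribution $p$. Measure $Q$ with the operators $\{\Gamma(p_z\rho_Q^z)\}_z$, and call the outcome $Z'$. Then $Z'$ has distribution $p$, and $d(\rho_{Z'F},\rho_{ZF})^2\le I(Z;F|Q)$. Consequently,*
$$\kappa(Z';F)\ge\kappa(Z;F)-\sqrt{I(Z;F|Q)} .$$

This is Remark 2.2 of [15] for the reference operator $\rho_{ZQ}\otimes\mathrm{Id}_F$ and the channel $\operatorname{tr}_Z$, with $Q$ traced out after the recovery.

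## 3 A Learning Algorithm for Memoryless Protocols

### 3.1 Probing a Session

Throughout her attack Eve keeps a classical *record*. Fix its value at the start of a session, and condition on it. Suppose that, given also $K=k$, the current memories are in a product state $\alpha_k\otimes\beta_k$. Put $\bar\alpha=\mathbb E_k\alpha_k$ and $\bar\beta=\mathbb E_k\beta_k$.

The *fake Bob* starts from a purification of $\bar\beta$ and runs isometric dilations of Bob's channels. The *fake Alice* is defined in the same way. Eve can run both.

**The *probe* procedure:**

1. Choose a uniform odd $t\le r$. Run the fake Bob with Alice until message $t$ arrives. Store $t$, this message and all registers of the fake Bob in a register $F^A$.
2. Independently, choose a uniform even $t\le r$. Do the same with the fake Alice and the real Bob, obtaining $F^B$.
3. After a simulation stops, send that party blank messages and discard its replies.

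**Lemma 3.1.** *If Eve instead uses the fake Bob to impersonate in this session, then her error $e$ satisfies*
$$e^2\le2r^2\big(\kappa(K;F^A)^2+\kappa(K;F^B)^2\big).$$

*Proof.* Fix $k$. Purify $\alpha_k$ and $\beta_k$, and let $U_t$ be the isometry that produces message $t$. A party's *side* consists of its memory and its purifying registers. Consider three pure states just after message $t$ is produced:

* $\psi_t$, where both parties are real;
* $\chi_t$, where both parties are fake;
* $\eta_t$, where the sender of message $t$ is real and the receiver is fake.

Let $\delta_t$ be the Bures distance between $\eta_t$ and $\chi_t$ after the sender's side is traced out. By linearity, the reduced state of $\chi_t$ is the average over $k$ of the reduced state of $\eta_t$. Therefore
$$\kappa(K;F^A)^2+\kappa(K;F^B)^2=\frac2r\,\mathbb E_k\sum_{t=1}^r\delta_t^2. \tag{1}$$

By Uhlmann's theorem there is a unitary $V_t$ on the sender's side with $\|\eta_t-V_t\chi_t\|=\delta_t$. Let $V_{-1}$ and $V_0$ be unitaries that take the initial states of the fake Alice and the fake Bob, respectively, to the real ones. Put $\delta_{-1}=\delta_0=0$ and $\eta_0=V_0\chi_0$.

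Each $V_t$ commutes with $U_{t+1}$ and $V_{t+1}$, since these act on other registers. We have $\eta_1=U_1V_{-1}\chi_0$, and $\eta_t=U_tU_{t-1}\eta_{t-2}$ for $t\ge2$. Hence $U_tV_{t-2}\chi_{t-1}$ is within $\delta_{t-2}$ of $\eta_t$, and so
$$\|U_tV_{t-2}\chi_{t-1}-V_t\chi_t\|\le\delta_{t-2}+\delta_t .$$
Starting from $\psi_0=V_0V_{-1}\chi_0$, induction on $t$ gives
$$\|\psi_r-V_rV_{r-1}\chi_r\|\le\sum_{t=1}^r(\delta_{t-2}+\delta_t).$$

The impersonation ends in the state $U_r\eta_{r-1}$, which is within $\delta_{r-1}$ of $V_{r-1}\chi_r$. The unitary $V_r$ acts only on Bob's side. So Alice's final states in the two executions are at distance at most $2\sum_t\delta_t$. The square of this is at most $4r\sum_t\delta_t^2$. Averaging over $k$ and using (1) completes the proof. □

### 3.2 The Algorithm

**Theorem 3.1.** *For every memoryless protocol and every $\varepsilon\in(0,1)$ there is an Eve with error at most $\varepsilon$ whose expected number of attacked sessions is $O\big(H(K)\,r^2\varepsilon^{-2}\log^2(nr/\varepsilon)\big)$.*

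*Proof.* Put $x=\varepsilon/(2r)$, $J=\lceil\log_2(4n/x^2)\rceil$ and $\delta=x/(2J)$. While the record is unchanged, repeated probes produce registers that are independent and identically distributed given $K$. Eve may need many of them before any measurement is useful. The next lemma shows that she can then learn correspondingly more.

**Lemma 3.2.** *If $\kappa(K;F)\ge x$, then for some $m\ge1$ there is a measurement of $m$ conditionally independent copies of $F$ whose outcome $W$ satisfies $I(K;W)\ge m\delta^2/4$.*

*Proof.* We define randomized functions $Z_0,\dots,Z_J$ of $K$ such that $\kappa(Z_j;F)\ge x-j\delta$ for a fresh copy $F$. Write $I_j=I(K;Z_j)$. Data processing and Lemma 2.1 then give $I_j\ge x^2/4\ge\delta^2$.

Let $Z_0=K$. Given $Z_j$, put $m_j=\lceil I_j/\delta^2\rceil\le2I_j/\delta^2$. We have $I(Z_j;F_1\dots F_{m_j})\le I_j$. By the chain rule, some $i<m_j$ satisfies
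$$I(Z_j;F_{i+1}|F_1\dots F_i)\le\delta^2 .$$
Let $Z_{j+1}$ be the outcome of the measurement of Lemma 2.2 on $F_1\dots F_i$. Then $\kappa(Z_{j+1};F)\ge\kappa(Z_j;F)-\delta$, as required.

Since $I_0\le n$ and $I_J\ge x^2/4\ge2^{-J}n$, some $j<J$ has $I_{j+1}\ge I_j/2\ge m_j\delta^2/4$. Take $m=m_j$ and $W=Z_{j+1}$. □

**The learning algorithm.** Repeat the following, with all quantities conditioned on the current record:

1. If $\kappa(K;F^A)<x$ and $\kappa(K;F^B)<x$, stop and impersonate with the fake Bob.
2. Otherwise apply Lemma 3.2 to a register whose correlation is at least $x$. Probe $m$ sessions, measure the $m$ copies, and append the outcome to the record.

When the algorithm stops, its error is at most $\varepsilon$ by Lemma 3.1. An iteration that uses $m$ sessions lowers the conditional entropy of $K$ by at least $m\delta^2/4$ in expectation. The expected total number of sessions is therefore at most $4H(K)/\delta^2=64J^2H(K)r^2/\varepsilon^2$. □

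Take $\varepsilon=1/6$, and stop the algorithm if it reaches six times this bound. By Markov's inequality the error is then at most $1/3$. So every robust memoryless protocol has lifetime $O(nr^2\log^2(nr))$.

## 4 Learning Protocols with Memory

### 4.1 A Useful Result

When the parties have memory, the probes of different sessions may have different distributions and may be entangled. The next lemma assumes nothing about them.

**Lemma 4.1.** *Let $K$ be classical, and let $F_1,\dots,F_m$ be arbitrary registers, where $m$ is a multiple of $4$. There is a measurement of $F_1\dots F_m$ whose outcome $W$ satisfies*
$$\sum_{i=1}^m\kappa(K;F_i)^2\le2m\,I(K;W)+98\,I(K;F_1\dots F_m).$$

*Proof.* Let $\mathcal I=I(K;F_1\dots F_m)$. Label each register with its index, embed the labelled registers in a common space, and permute them at random. Call the results *tokens*. Given any value of $K$, their state is invariant under permutations. Together they have information at most $\mathcal I$ about $K$, and each has correlation
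$$\kappa_0=\Big(\frac1m\sum_i\kappa(K;F_i)^2\Big)^{1/2}.$$
We will manufacture more and more tokens, until there is one for each value of $K$.

**Claim 4.1.** *Suppose that $4b$ permutation-invariant tokens have total information at most $\mathcal I$ about $K$. Some channel turns them into $8b$ permutation-invariant tokens, and lowers the correlation of a token by at most $\sqrt{\mathcal I/b}$.*

*Proof.* By the chain rule there is a $j<b$ with $I(K;F|Q)\le\mathcal I/b$, where $Q$ consists of $j$ tokens and $F$ is another token. Let $G$ consist of $2b$ tokens outside $Q$, and define
$$\mathcal C(X)=\Big(\operatorname{tr}_Q\big[(\Gamma(X)\otimes\mathrm{Id}_G)\,\rho_{QG}\big]\Big)^{\mathsf T}.$$
Here $\rho_{QG}$ is the average state, so $\mathcal C$ does not depend on the value of $K$.

The map $X\mapsto(\operatorname{tr}_Q[(X\otimes\mathrm{Id})\rho_{QG}])^{\mathsf T}$ has Choi matrix $\rho_{QG}^{\mathsf T}\succeq0$. Thus $\mathcal C$ is completely positive. It preserves trace on the support of $\rho_Q$, since $\operatorname{tr}(\Gamma(X)\rho_Q)=\operatorname{tr}X$. So $\mathcal C$ is a channel from $j$ tokens to $2b$ tokens.

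Apply $\mathcal C$ to $Q$, and let $\tilde F$ be any one of its outputs. The block of $\rho_{K\tilde F}$ indexed by $k$ is
$$\Big(\operatorname{tr}_Q\big[(\Gamma(p_k\rho_Q^k)\otimes\mathrm{Id}_F)\,\rho_{QF}\big]\Big)^{\mathsf T}.$$
In other words, $\rho_{K\tilde F}=\rho_{K'F}^{\mathsf T}$, where $K'$ is the outcome in Lemma 2.2. Transposition preserves correlation, so $\kappa(K;\tilde F)\ge\kappa(K;F)-\sqrt{\mathcal I/b}$.

Now apply $\mathcal C$ to four disjoint groups of $j$ tokens, and permute the $8b$ outputs at random. □

A channel cannot increase the total information, so we may apply the claim repeatedly. The total loss of correlation is at most
$$\sum_{s\ge0}\sqrt{\frac{4\mathcal I}{2^sm}}<7\sqrt{\mathcal I/m}.$$

Stop when a separate token can be assigned to each value $k$. Let $\sigma^k$ be the state of a token given $K=k$, and let $\sigma$ be its average state. On the token assigned to $k$, make a measurement that preserves $d(\sigma^k,\sigma)$. Let $W$ be the list of all outcomes. Then $d(\rho_W^k,\rho_W)\ge d(\sigma^k,\sigma)$ for every $k$. Hence
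$$\sqrt{I(K;W)}\ge\kappa(K;W)\ge\kappa_0-7\sqrt{\mathcal I/m}.$$
Rearranging and squaring proves the lemma. □

### 4.2 The General Learning Algorithm

**Theorem 4.1.** *Let $h\ge1$, let $L$ be a positive multiple of $4$, and put $T=L^h$ and $\Lambda=\ln(2^nT)$. For every protocol there is an Eve who attacks fewer than $T$ sessions and whose error $e$ satisfies*
$$e^2\le\frac{4r^2(400\Lambda)^h}{L^{h-1}} .$$
*In particular, for every fixed $\gamma\in(0,1]$, error $\varepsilon$ is achieved with $O\big(n^{O(1/\gamma)}(r/\varepsilon)^{2+\gamma}\big)$ sessions.*

*Proof.* Place the sessions $1,\dots,T$, in order, at the leaves of a complete $L$-ary tree of height $h$. Each node $v$ has two *piles* of registers, $G_v^A$ and $G_v^B$. It passes registers $P_v^A$ and $P_v^B$ to its parent.

**The learning algorithm.** Choose $i^*\in\{1,\dots,T\}$ uniformly. Process the nodes in post-order as follows. On reaching leaf $i^*$, stop and impersonate with the fake Bob.

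1. If $v$ is a leaf, probe its session using the current record, and let $G_v^A=F^A$ and $G_v^B=F^B$. Otherwise, for $S\in\{A,B\}$, let $G_v^S$ consist of the $L$ registers $P_u^S$ passed by the children $u$ of $v$.
2. Toss a fair coin to choose $S\in\{A,B\}$, and append the coin to the record.
3. If $v$ is not a leaf, apply to $G_v^S$ the measurement of Lemma 4.1 for the state conditioned on the record. Append the outcome to the record.
4. Pass a blank register in place of the chosen pile, and pass the other pile intact.

Given $K$ and the record, Alice's memory together with the $A$-piles is in a product state with Bob's memory together with the $B$-piles. Indeed, this holds initially, and each operation acts on just one of these two parts, in a way determined by the record. Lemma 3.1 therefore applies in every session.

For the analysis, let the process run through the whole tree. Let $Y_v$ be the record just before the coin toss at $v$, and put
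$$c_v=\kappa(K;G_v^A|Y_v)^2+\kappa(K;G_v^B|Y_v)^2 .$$
Let $g_v$ be the drop in $H(K|\text{record})$ from the start of the first session below $v$ to the end of the processing of $v$.

**Claim 4.2.** *For every internal node $v$,*
$$\sum_{u\text{ child of }v}c_u\le16Lg_v+392\,(\Lambda c_v+2/T).$$

*Proof.* Let $J^S$ be the information about $K$, given $Y_v$, that measuring $G_v^S$ would yield. Then $g_v=\Delta+(J^A+J^B)/2$, where $\Delta$ is the part of the drop that precedes the coin toss at $v$.

For a child $u$, let $Y_u'$ be $Y_u$ together with the coin tossed at $u$. Since this coin is independent and fair,
$$\kappa(K;P_u^S|Y_u')^2=\tfrac12\,\kappa(K;G_u^S|Y_u)^2 .$$
The record $Y_v$ extends $Y'_u$, and the extension has conditional information at most $\Delta$ about $K$. Items 1 and 2 of Lemma 2.1 therefore give
$$\kappa(K;G_u^S|Y_u)^2\le4\,\kappa(K;P_u^S|Y_v)^2+4\Delta. \tag{2}$$
Apply Lemma 4.1 for each value of $Y_v$, and average. With item 3 of Lemma 2.1 for $\tau=1/T$, this gives
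$$\sum_u\kappa(K;P_u^S|Y_v)^2\le2LJ^S+98\big(\Lambda\,\kappa(K;G_v^S|Y_v)^2+1/T\big). \tag{3}$$
Sum (2) over $u$ and $S$, and substitute (3). The claim follows because $8L(J^A+J^B)+8L\Delta\le16Lg_v$. □

Let $C_\ell$ be the sum of $c_v$ over the nodes at height $\ell$. These nodes occupy disjoint periods of time, so their values $g_v$ sum to at most $H(K)\le\Lambda$. For $\ell\ge1$ there are at most $T/4$ of them. Claim 4.2 yields
$$C_{\ell-1}\le16L\Lambda+392\Lambda C_\ell+196 .$$
Since $L\ge4$ and $\Lambda\ge1$, it follows that $C_{\ell-1}+L\le400\Lambda(C_\ell+L)$. At the root, $C_h\le4\le L$. Thus $C_0\le2L(400\Lambda)^h$. Lemma 3.1, averaged over $i^*$ and the record, gives $e^2\le2r^2C_0/T$. This is the stated bound.

For the last assertion take $h=2+\lceil4/\gamma\rceil$. Since $\Lambda\le n(1+h\ln L)$, there is a constant $a_h\ge1$ with $(400\Lambda)^h\le a_hn^hL$. Choose the least admissible $L$ with $L^{h-2}\ge4a_hn^h(r/\varepsilon)^2$. Then $e\le\varepsilon$, and
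$$T=O\big(n^{h^2/(h-2)}(r/\varepsilon)^{2+4/(h-2)}\big).\qquad\square$$

## 5 A Lower Bound

We now show that the factor $r^2$ in Lemma 3.1 reflects a real advantage for the honest parties.

**Theorem 5.1.** *Let $t\ge1$, let $s\ge2$ be even, and let $\lambda\ge\log_2(ts)$. There is an efficient memoryless protocol with a secret of $O(t\lambda)$ bits and $r=2s+2$ messages of $O(\lambda)$ qubits each, such that:*

1. *In an undisturbed session Alice accepts with probability at least $1-2^{-\lambda}$.*
2. *For every Eve, the probability that Alice accepts in Bob's absence in any of the first $ts^2/10$ sessions is at most $2^{-\lambda}+e^{-t/2}$.*

Taking $\lambda=\Theta(\log(nr))$ and $t=\Theta(n/\lambda)$ gives the lifetime stated in Section 1.2.

*Proof.* Let $q$ be an odd prime and $m$ an integer, both to be fixed later. Let $R$ be the rotation of a qubit by the angle $\theta=\pi/(2s)$, so that $R^s|0\rangle=|1\rangle$. Let $Z=\mathrm{diag}(1,-1)$. For $z=(a,a')\in\mathbb F_q^2$ put
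$$|\phi_z\rangle=q^{-1/2}\sum_{w\in\mathbb F_q}e^{2\pi i(aw^2+a'w)/q}|w\rangle .$$
For uniform $z$ we have $\mathbb E|\phi_z\rangle\langle\phi_z|=\mathrm{Id}/q$.

The secret is a $(t+2)$-wise independent function $f:\{0,1\}^{3m}\to\mathbb F_q^2$ with uniform values. A random polynomial over an extension of $\mathbb F_q$, followed by a linear projection, provides one with $O(t(m+\log q))$ bits.

**The protocol:**

1. Alice chooses uniform $u,b\in\{0,1\}^m$, and sends $u$ encoded in the BB84 bases $b$.
2. Bob stores the qubits and replies with a uniform $v\in\{0,1\}^m$.
3. Alice sends $b$, together with the first message of Step 4. Bob measures the stored qubits in these bases. Each party now has its own version of the *label* $(u,b,v)$. Call these $x_A$ and $x_B$.
4. Alice sets $z_1=f(x_A)$, chooses a uniform *decoy* $z_0$, and prepares a control qubit in state $|0\rangle$. The following is repeated $s$ times:

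   (a) Alice applies $R$ to the control. Controlled on its value $c$, she prepares and sends $|\phi_{z_c}\rangle$.

   (b) Bob applies $\mathrm{Id}-2|\phi_{f(x_B)}\rangle\langle\phi_{f(x_B)}|$ and returns the register.

   (c) Alice tests the projector $\sum_c|c\rangle\langle c|\otimes|\phi_{z_c}\rangle\langle\phi_{z_c}|$. If the test fails, she rejects and sends only blanks from then on. Otherwise she uncomputes the message and applies $Z$ to the control.

5. Alice measures the control, and accepts if it is $1$.

In an undisturbed session, one repetition acts on the control as $\mathrm{diag}(1-2\mu,1)R$, where $\mu=|\langle\phi_{z_0}|\phi_{z_1}\rangle|^2$. So Alice accepts with probability at least $1-4s\,\mathbb E\mu=1-4s/q$.

**The Big Picture:** Call a session *linked* if $x_A=x_B$. In a linked session Eve cannot guess the label, so even learning $f(x_A)$ tells her almost nothing about $f$. In an unlinked session Bob is of no help to her. Alice's rotations then cancel, and the value $z_1$ is never sent with amplitude above $\theta$. Eve cannot tell it from the decoy, and the first test she fails ends the session. She therefore gains a value of $f$ with probability at most $\theta^2$.

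To make this precise, fix Eve's state and strategy at the start of a session. Consider the experiment in which Alice and Bob use fixed values $z$ and $z'$ in place of $f(x_A)$ and $f(x_B)$. Let $\omega(z,z';x,x')$ be the subnormalized final state of Eve and of the verdict, on the event $(x_A,x_B)=(x,x')$. The real final state, given $f$, is
$$\sum_{x,x'}\omega\big(f(x),f(x');x,x'\big). \tag{4}$$
If Bob is absent we set $x_B=\bot$, and let $f(\bot)$ be an independent uniform value that is never used.

**Claim 5.1.** *Let $p=2^{-m}+\cos^{2m}(\pi/8)$. If $f$ is uniform and pairwise independent on a set $\mathcal X$ of labels, then*
$$\mathbb E_f\Big\|\sum_{x\in\mathcal X}\omega(f(x),f(x);x,x)-\sum_{x\in\mathcal X}\mathbb E_z\,\omega(z,z;x,x)\Big\|_1\le q\sqrt p .$$

*Proof.* Fix $z$, and write $\omega_x=\omega(z,z;x,x)$. We first show that, in this experiment, the probability that the session is linked and Eve then guesses the label is at most $p$.

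If Alice receives her version of $v$ before Bob receives his qubits, then Bob chooses $v$ afterwards. This case contributes at most $2^{-m}$.

Otherwise Bob receives his qubits before $b$ is announced. Let Alice prepare her message from EPR pairs, and postpone her measurement. At the moment Bob receives the qubits, $b$ is independent of the joint state of Alice's halves, Bob's qubits and everything else. Since $z$ is fixed, the outcomes of their two measurements affect nothing but the labels. For Eve to succeed, Bob must measure in the bases $b$, and both he and Eve must obtain Alice's outcome $u$. This is the BB84 monogamy game on $m$ qubits, whose value is $\cos^{2m}(\pi/8)$ [25].

Now let $\sigma=\sum_{x\in\mathcal X}\omega_x$ and $X_f=\sum_{x\in\mathcal X}(\mathbf 1[f(x)=z]-q^{-2})\,\omega_x$. By Hölder's inequality and pairwise independence,
$$\big(\mathbb E\|X_f\|_1\big)^2\le\mathbb E\|\sigma^{-1/4}X_f\sigma^{-1/4}\|_2^2\le q^{-2}\sum_x\operatorname{tr}\big(\sigma^{-1/2}\omega_x\sigma^{-1/2}\omega_x\big)\le q^{-2}p .$$
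The last step holds because the operators $\sigma^{-1/2}\omega_x\sigma^{-1/2}$ form a guessing measurement. Summing the bound $\sqrt p/q$ over the $q^2$ values of $z$ proves the claim. □

**Claim 5.2.** *There are positive operators $\omega^0(x,x')$ and $\omega^1(z;x,x')$, in which Alice rejects, such that $\mathbb E_z\sum_{x,x'}\operatorname{tr}\omega^1(z;x,x')\le\theta^2$ and*
$$\mathbb E_{z,z'}\sum_{x,x'}\big\|\omega(z,z';x,x')-\omega^0(x,x')-\omega^1(z;x,x')\big\|_1\le4s^2/\sqrt q ,$$
*where $z$ and $z'$ are independent and uniform.*

*Proof.* Replace Bob's reflections by the identity, from first to last, as in [2]. Each replaced reflection acts on a state independent of $z'$. It moves a purification of that state by at most $2/\sqrt q$ in expectation. The total cost in trace norm is at most $4s/\sqrt q$.

Now regard everything outside Alice's Step 4, including the labels, as a single purified party. It starts in a state $\xi_0$, and in repetition $j$ it applies an isometry $U_j$ to the message and its own registers. Neither $\xi_0$ nor $U_j$ depends on $z_0$ or on $z_1=z$. We tell this party when a test fails. A final channel produces Eve's state and the classical labels.

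Put $U_j[z]=\langle\phi_z|U_j|\phi_z\rangle$ and $\bar U_j=\mathbb E_zU_j[z]$. Distinct ordered pairs $w\ne w'$ give distinct nonzero pairs $(w'^2-w^2,\,w'-w)$. Orthogonality of characters therefore gives, for every vector $\xi$,
$$\mathbb E_z\|(U_j[z]-\bar U_j)\xi\|^2=q^{-2}\sum_{w\ne w'}\|\langle w|U_j|w'\rangle\xi\|^2\le\|\xi\|^2/q. \tag{5}$$

Passing repetition $j$ applies the contraction $Z\big(\sum_c|c\rangle\langle c|\otimes U_j[z_c]\big)R$. By (5) and induction, the unnormalized state after $j$ passes is within expected distance $j/\sqrt q$ of
$$(ZR)^j|0\rangle\otimes\xi_j,\qquad\text{where }\xi_j=\bar U_j\cdots\bar U_1\xi_0 .$$
Substitute these vectors into the $s$ branches that end in a failed test, and into the branch that passes all tests. This costs at most $\sum_{j\le s}2j/\sqrt q=s(s+1)/\sqrt q$ in trace norm. Together with the first step, the cost is at most $4s^2/\sqrt q$.

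Since $(ZR)^2=\mathrm{Id}$ and $s$ is even, the branch that passes all tests now rejects. It does not depend on $z$, and we put it in $\omega^0$.

Consider the branch that fails in repetition $j$. After the rotation, the control is $R|0\rangle$ or $|0\rangle$, so the value $c=1$ has weight at most $\theta^2$. The test is controlled on $c$, and the control is then discarded. The branch is therefore a mixture of a part with $c=0$ and a part with $c=1$. The first, averaged over the private decoy, does not depend on $z$, and we put it in $\omega^0$. We put the second in $\omega^1$. By convexity, its expected trace is at most
$$\theta^2\big(\|\xi_{j-1}\|^2-\mathbb E_z\|U_j[z]\xi_{j-1}\|^2\big)\le\theta^2\big(\|\xi_{j-1}\|^2-\|\xi_j\|^2\big).$$
These bounds sum over $j$ to at most $\theta^2$. □

**Many sessions.** For a list $P$ of pairs $(x,z)$ with distinct labels, let $\pi_P$ be the distribution of $f$ conditioned on agreeing with $P$. We approximate the joint state of $f$ and Eve by a sum $\sum_P\pi_P\otimes\sigma_P$, where the $\sigma_P$ are positive operators. Initially there is one term, with $P$ empty.

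Run a session on a term with $|P|\le t$, normalized to have trace one. Under $\pi_P$, the values of $f$ at labels outside $P$ are uniform and pairwise independent. We modify (4) in three ways.

* Drop the summands in which either label appears in $P$. Since $u$ and $v$ are fresh, this costs at most $2t2^{-m}$.
* Apply Claim 5.1 to the remaining linked summands. The result does not depend on $f$, so it keeps the list $P$.
* Apply Claim 5.2 to the remaining unlinked summands. The operators $\omega^0$ keep the list $P$. Each $\omega^1(f(x);x,x')$ contributes the terms $\pi_{P\cup\{(x,z)\}}\otimes q^{-2}\omega^1(z;x,x')$, one for each $z$.

The result again has the required form, and in it Alice never accepts an unlinked session. The list grows with weight at most $\theta^2$. The error in trace norm is at most
$$\nu=2t2^{-m}+q\sqrt p+4s^2/\sqrt q .$$
Choose $q=2^{\Theta(\lambda)}$, and then $m=\Theta(\lambda)$, so that $\nu\le2^{-4\lambda}$. This also ensures that $4s/q\le2^{-\lambda}$, which proves item 1.

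Iterate for $T=\lfloor ts^2/10\rfloor$ sessions, setting aside any term whose list becomes longer than $t$. The total trace stays below $(1+\nu)^T\le2$, so the errors sum to at most $2T\nu\le2^{-\lambda}$.

Since $\nu\le\theta^2/4$, each session multiplies $\sum_Pe^{|P|}\operatorname{tr}\sigma_P$, including the terms set aside, by at most
$$1+\nu+(e-1)\theta^2\le e^{2\theta^2}.$$
The terms set aside therefore have total weight at most $e^{2T\theta^2-t}\le e^{-t/2}$. A session without Bob is unlinked, and item 2 follows. □
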